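\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage{natbib}
\usepackage{hyperref}
\hypersetup{colorlinks=true, linkcolor=blue, citecolor=blue, urlcolor=blue}

\declaretheorem[name=Theorem]{thm}
\declaretheorem[name=Proposition,sibling=thm]{prop}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}

\title{On the Consistency of the Sinkhorn Proxy:\\ A Short Proof by Halving the Bandwidth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{gretton2026} recently introduced the Sinkhorn Proxy, a drift field for generative modeling. They proved that with a Gaussian kernel, and under a finite-mass assumption, it vanishes identically exactly when the model equals the data distribution. Their proof quotes an injectivity theorem for kernel embeddings of signed measures, which rests on Fourier analysis. This note gives a self-contained proof in half a page, with no Fourier transform and no kernel theory. The mechanism is a single identity, which shows that a signed measure smoothed to zero at one bandwidth is also smoothed to zero at half that bandwidth. We further show, by a rescaling, that the finite-mass assumption can be dropped.
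\end{abstract}

\section{Introduction}

A drifting model \citep{deng2026} trains a one-step generator by pushing its samples along a vector field built from the data distribution $p$ and the model distribution $q$. For this to be sound, the field should be \emph{consistent}: it should vanish identically only if $p=q$. The implemented algorithm normalizes its kernel matrix along both rows and columns. \citet{gretton2026} model this by a field which they call the Sinkhorn Proxy, and their main theorem is its consistency for the Gaussian kernel. Our purpose is to give an elementary proof of that theorem.

Section~\ref{sec:proxy} recalls the field. Section~\ref{sec:halving} states the theorem and the identity behind our proof, and Section~\ref{sec:compare} describes what is saved relative to the existing arguments. In Section~\ref{sec:extensions}, we extend the theorem to every pair of probability measures. The complete proof of the theorem is Appendix~\ref{sec:proof}, and that of the extension is Appendix~\ref{sec:proofAll}.

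{\bf Related work.} The closest work is \citet[Appendices B.3 and B.4]{gretton2026}. They use Tweedie's formula to express the field as a rescaled score difference, deduce that two smoothed measures are proportional, and undo the smoothing by citing \citet{sriperumbudur2011}. For the plain mean-shift field, which has no column normalization, the Gaussian score identity goes back to \citet{weber2023}, and consistency is derived from it by \citet{turan2026}, \citet{lai2026} and \citet{cao2026}. \citet{kazanskii2026} show that vanishing on an open set suffices, and \citet{lee2026} treat Mat\'ern kernels as well. All proofs of Gaussian consistency known to us undo the smoothing through Fourier uniqueness, or through a quoted injectivity result.

We keep the reduction to proportional smoothed measures from these works, in the form of one application of the quotient rule. The ingredients of our second step are also classical. Identity \eqref{eq:halving} below is the familiar relation between the Maximum Mean Discrepancy and the $L^2$ distance of Parzen estimates \citep{anderson1994,gretton2012}. Iterating it is the folklore argument that the operators of a self-adjoint semigroup are injective. Our contribution is to assemble these into a short and complete proof, and to remove the finite-mass assumption.

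\section{A Semigroup Perspective on Consistency}

\subsection{The population Sinkhorn Proxy}\label{sec:proxy}

Let $p,q$ be Borel probability measures on $\R^d$, and let $k(x,y)=\exp(-\|x-y\|^2/\tau)$ be the Gaussian kernel of bandwidth $\tau>0$. Write $(k*\mu)(x)=\int k(x,y)\dd\mu(y)$, and set $p_\tau=k*p$ and $q_\tau=k*q$. Following \citet[Section 3.2]{gretton2026}, define the affinities
\[
A^+(x,y)=\frac{k(x,y)}{\sqrt{p_\tau(x)\,q_\tau(y)}},
\qquad
A^-(x,z)=\frac{k(x,z)}{\sqrt{q_\tau(x)\,q_\tau(z)}},
\]
with row integrals $s^+(x)=\int A^+(x,y)\dd p(y)$ and $s^-(x)=\int A^-(x,z)\dd q(z)$. The Sinkhorn Proxy is the field
\begin{equation}\label{eq:def}
V_{p,q}(x)=s^-(x)\int A^+(x,y)\,y\dd p(y)-s^+(x)\int A^-(x,z)\,z\dd q(z).
\end{equation}
Introduce the weight $w=q_\tau^{-1/2}$ and the weighted measures $\tilde p=w\,p$ and $\tilde q=w\,q$. Each product in \eqref{eq:def} is a double integral, so the definition reads
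\begin{equation}\label{eq:double}
V_{p,q}(x)=\frac{I_{\tau,w}(x)}{\sqrt{p_\tau(x)\,q_\tau(x)}},
\qquad
I_{\tau,w}(x)=\iint k(x,y)\,k(x,z)\,(y-z)\dd\tilde p(y)\dd\tilde q(z).
\end{equation}
These integrals converge absolutely when $\tilde p$ and $\tilde q$ are finite, since $(1+\|y\|)\,k(x,y)$ is bounded in $y$.

\subsection{Halving the bandwidth}\label{sec:halving}

The following result is proved in Appendix~\ref{sec:proof}.

\begin{restatable}[Consistency; Gretton et al.]{thm}{thmConsistency}\label{thm:main}
Suppose that $\tilde p$ and $\tilde q$ are finite measures. The field $V_{p,q}$ vanishes at every point of $\R^d$ if and only if $p=q$.
\end{restatable}

The proof uses the Gaussian probability densities $g_t(x)=(\pi t)^{-d/2}\exp(-\|x\|^2/t)$ for $t>0$. Completing the square gives their semigroup law,
\begin{equation}\label{eq:semigroup}
\int g_t(x-y)\,g_t(x-z)\dd x=g_{2t}(y-z).
\end{equation}
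If the field vanishes, the quotient rule yields a constant $\lambda$ such that $\sigma=\tilde p-\lambda\tilde q$ satisfies $g_\tau*\sigma=0$. Integrating \eqref{eq:semigroup} against $\sigma$ in both $y$ and $z$ gives
\begin{equation}\label{eq:halving}
\int (g_t*\sigma)^2\dd x=\int (g_{2t}*\sigma)\dd\sigma .
\end{equation}
Thus vanishing at bandwidth $\tau$ passes to $\tau/2$, then to $\tau/4$, and so on. In the limit no smoothing remains, and $\sigma=0$.

\subsection{Comparison with the Fourier argument}\label{sec:compare}

The substance of Theorem~\ref{thm:main} lies in the passage from $g_\tau*\sigma=0$ to $\sigma=0$, which is the step that \citet{gretton2026} quote. The most economical treatment of this step that we know in the drifting literature bypasses kernel embeddings and applies the Fourier transform directly \citep{turan2026,lee2026}. Written out, it runs
\[
g_\tau*\sigma=0
\;\Longrightarrow\; \widehat{g}_\tau\,\widehat\sigma=0
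\;\Longrightarrow\; \widehat\sigma=0
\;\Longrightarrow\; g_t*\sigma=0\text{ for arbitrarily small }t
\;\Longrightarrow\; \sigma=0.
\]
The first arrow is the convolution theorem, and the second requires the Fourier transform of the Gaussian. The last two are the usual proof of the uniqueness theorem for characteristic functions \citep[Section XV.3]{feller1971}: a Parseval relation, followed by a limit. Identity \eqref{eq:halving} replaces the first three arrows, and only the final limit is kept. Beyond calculus, our proof uses Fubini's theorem, dominated convergence, and the fact that bounded continuous functions determine a finite Borel measure.

\section{Extensions}\label{sec:extensions}

\citet{gretton2026} point out that $\tilde p$ may have infinite mass, in which case their theorem does not apply.

\paragraph{A Gaussian example.} Take $p=\mathcal N(0,\alpha I_d)$ and $q=\mathcal N(0,\beta I_d)$. Then $w(y)$ is proportional to $\exp\{\|y\|^2/(2\tau+4\beta)\}$, so $\tilde p$ has infinite mass whenever $\alpha\ge \tau+2\beta$.

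\medskip
The assumption is in fact unnecessary. The weight $w$ always grows more slowly than the kernel decays, so part of that decay can be moved onto the weight to make it bounded. Appendix~\ref{sec:proofAll} gives the calculation.

\begin{restatable}[Consistency for all distributions]{prop}{propAll}\label{prop:all}
For any Borel probability measures $p,q$ on $\R^d$, the integrals defining $V_{p,q}(x)$ converge absolutely at every $x$, and $V_{p,q}$ vanishes identically if and only if $p=q$.
\end{restatable}

\paragraph{Joint row normalization.} Algorithm 2 of \citet{deng2026} normalizes each row over data and model samples together. In the population model, this replaces the row factors $p_\tau(x)$ in $A^+$ and $q_\tau(x)$ in $A^-$ by $p_\tau(x)+q_\tau(x)$ \citep[Section 3.2]{gretton2026}. Only the positive denominator in \eqref{eq:double} changes, so both results also hold for this variant with the Gaussian kernel.

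\begin{thebibliography}{99}

\bibitem[Anderson et~al., 1994]{anderson1994}
Anderson, N.~H., Hall, P., and Titterington, D.~M. (1994).
Two-sample test statistics for measuring discrepancies between two multivariate probability density functions using kernel-based density estimates.
\emph{Journal of Multivariate Analysis}, 50:41--54.

\bibitem[Cao et~al., 2026]{cao2026}
Cao, J., Wei, Z., and Liu, Y. (2026).
Gradient flow drifting: Generative modeling via Wasserstein gradient flows of KDE-approximated divergences.
arXiv:2603.10592.

\bibitem[Deng et~al., 2026]{deng2026}
Deng, M., Li, H., Li, T., Du, Y., and He, K. (2026).
Generative modeling via drifting.
arXiv:2602.04770.

\bibitem[Feller, 1971]{feller1971}
Feller, W. (1971).
\emph{An Introduction to Probability Theory and Its Applications}, volume II.
Wiley, second edition.

\bibitem[Gretton et~al., 2012]{gretton2012}
Gretton, A., Borgwardt, K.~M., Rasch, M.~J., Sch\"olkopf, B., and Smola, A. (2012).
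A kernel two-sample test.
\emph{Journal of Machine Learning Research}, 13:723--773.

\bibitem[Gretton et~al., 2026]{gretton2026}
Gretton, A., Wenliang, L.~K., Galashov, A., Thornton, J., De~Bortoli, V., and Doucet, A. (2026).
On the Wasserstein gradient flow interpretation of drifting models.
arXiv:2605.05118.

\bibitem[Kazanskii et~al., 2026]{kazanskii2026}
Kazanskii, A., Petrova, T., Ustyuzhanin, A., Bagrianskii, K., Puzikov, A., and State, R. (2026).
Friction-augmented drifting models for resource-efficient domain translation.
arXiv:2604.18194.

\bibitem[Lai et~al., 2026]{lai2026}
Lai, C.-H., Nguyen, B., Murata, N., Takida, Y., Uesaka, T., Mitsufuji, Y., Ermon, S., and Tao, M. (2026).
A unified view of score-based and drifting models.
arXiv:2603.07514.

\bibitem[Lee and Chun, 2026]{lee2026}
Lee, H.~G. and Chun, H. (2026).
Identifiability and stability of generative drifting in the companion-elliptic kernel family.
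arXiv:2604.24196.

\bibitem[Sriperumbudur et~al., 2011]{sriperumbudur2011}
Sriperumbudur, B.~K., Fukumizu, K., and Lanckriet, G.~R.~G. (2011).
Universality, characteristic kernels and RKHS embedding of measures.
\emph{Journal of Machine Learning Research}, 12:2389--2410.

\bibitem[Turan et~al., 2026]{turan2026}
Turan, E., Dufour, N., and Ovsjanikov, M. (2026).
Generative drifting is secretly score matching: a spectral and variational perspective.
arXiv:2603.09936.

\bibitem[Weber, 2023]{weber2023}
Weber, R.~M. (2023).
The score-difference flow for implicit generative modeling.
\emph{Transactions on Machine Learning Research}.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\thmConsistency*

\begin{proof}
By \eqref{eq:double}, we must show that $I_{\tau,w}\equiv0$ if and only if $p=q$. We do so for any measurable weight $w:\R^d\to(0,\infty)$ for which $\tilde p=wp$ and $\tilde q=wq$ are finite.

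\medskip\noindent
\textbf{($\Longleftarrow$)} If $p=q$, exchanging $y$ and $z$ reverses the sign of $I_{\tau,w}$, so it is zero.

\medskip\noindent
\textbf{($\Longrightarrow$)} Let $a=k*\tilde p$ and $b=k*\tilde q>0$. The gradient $\nabla_xk(x,y)=\frac2\tau(y-x)k(x,y)$ is bounded and continuous, so we may differentiate under the integral. Writing $y-z=(y-x)-(z-x)$, we get
\[
0=I_{\tau,w}=\frac\tau2\,(b\nabla a-a\nabla b)=\frac\tau2\,b^2\,\nabla(a/b).
\]
Hence $a/b$ is a constant $\lambda$. Let $\sigma=\tilde p-\lambda\tilde q$, a finite signed measure. The functions $u_t=g_t*\sigma$ are bounded and continuous, and $u_\tau\equiv0$. By Fubini's theorem and \eqref{eq:semigroup},
\[
\int u_t(x)^2\dd x=\iint g_{2t}(y-z)\dd\sigma(z)\dd\sigma(y)=\int u_{2t}\dd\sigma .
\]
So $u_{2t}\equiv0$ implies $u_t\equiv0$, and therefore $u_t\equiv0$ for $t=\tau,\tau/2,\tau/4,\dots$. Along this sequence, for any bounded continuous $f$, dominated convergence gives
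\[
0=\int f(x)\,u_t(x)\dd x=\iint f\big(y+\sqrt t\,\xi\big)\,g_1(\xi)\dd\xi\dd\sigma(y)\;\longrightarrow\;\int f\dd\sigma .
\]
Thus $\sigma=0$, that is, $wp=\lambda wq$. Dividing by $w$ gives $p=\lambda q$, and comparing total masses gives $\lambda=1$.
\end{proof}

\section{Proof of Proposition~\ref{prop:all}}\label{sec:proofAll}

\propAll*

\begin{proof}
Since $\|y-z\|^2\le\frac32\|y\|^2+3\|z\|^2$, we have
\[
q_\tau(y)\ge c\,e^{-3\|y\|^2/(2\tau)},
\qquad\text{where } c=\int e^{-3\|z\|^2/\tau}\dd q(z)>0.
\]
The weight $v(y)=e^{-3\|y\|^2/(4\tau)}w(y)$, with $w=q_\tau^{-1/2}$, therefore satisfies $0<v\le c^{-1/2}$. Expanding the squares shows that
\[
k(x,y)\,w(y)=e^{3\|x\|^2/\tau}\;e^{-\|4x-y\|^2/(4\tau)}\;v(y).
\]
It follows that $(1+\|y\|)\,k(x,y)\,w(y)$ is bounded in $y$, which gives absolute convergence. It also follows that
\[
I_{\tau,w}(x)=e^{6\|x\|^2/\tau}\,I_{4\tau,v}(4x).
\]
So $V_{p,q}\equiv0$ if and only if $I_{4\tau,v}\equiv0$. The measures $vp$ and $vq$ are finite, so Appendix~\ref{sec:proof}, applied with bandwidth $4\tau$ and weight $v$, shows that this happens if and only if $p=q$.
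\end{proof}

\end{document}
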